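# Optimal Kirchberger Certificates for Multiclass Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ classes of points in $\mathbb R^d$, each of diameter at most $D$, cannot be separated by taking the largest of $k$ affine scores. How many of the points are needed to rule out separation with margin $\varepsilon D$? For two classes, Bonifaci and Galatro showed that $O(1/\varepsilon^2)$ suffice. We prove that the optimal dimension-free bound for $k$ classes and small $\varepsilon$ is
$$\Theta\!\left(\frac{k}{\varepsilon^2}+\frac{k^{5/3}}{\varepsilon^{2/3}}\right).$$
In every dimension $d\ge C\log k$, the optimal bound is the smaller of this quantity and $\Theta(kd)$. A deterministic certifying algorithm attains it, using linear programming and polynomially many further arithmetic operations. If the margin is normalized by the diameter of the union of the classes, the optimal dimension-free bound is $\Theta(k/\varepsilon^2)$.

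**Keywords:** Certifying algorithm · Multiclass classification · Kirchberger's theorem · Sparsification · Non-separable families

## 1 Introduction

A certifying algorithm supports its answer with evidence that can be verified independently [12]. When a training set cannot be classified, a natural piece of evidence is a small subset that already shows the difficulty. For two classes in $\mathbb R^d$ that no hyperplane separates, Kirchberger's theorem [9] supplies such a subset with $d+2$ points. Bonifaci and Galatro [6] showed how to compute it, and gave a dimension-free version: $O(1/\varepsilon^2)$ points rule out every hyperplane with margin $\varepsilon D$, where $D$ is the larger of the two class diameters. They suggested multiclass classification as a direction for further work.

We ask how the size of their dimension-free certificate depends on the number of classes. The classifiers are *linear machines*, which predict the class whose affine score is largest. The margin is still the distance from the data to the decision boundary, and it is still normalized by the largest class diameter.

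Two difficulties appear. First, the boundaries of a machine constrain one another, so an obstruction may involve all the classes at once. Second, two inseparable classes have a union of diameter at most $2D$, whereas many inseparable classes can form long chains that extend in many directions. The first effect costs a factor of $k$. The second takes over once $k>1/\varepsilon^2$, and raises the exponent of $k$ to exactly $5/3$.

**Main results and techniques** Put
$$F(k,d,\varepsilon)=k\cdot\min\left\{d,\ \varepsilon^{-2}+(k/\varepsilon)^{2/3}\right\}.$$

- For $0<\varepsilon\le 1$, we give a deterministic algorithm that returns either a separating machine or $O(F(k,d,\varepsilon))$ labeled points that no machine separates with normalized margin $\varepsilon$ (Theorem 1 and Algorithm 1).
- For $0<\varepsilon\le10^{-3}$ and $d\ge C\log k$, we construct inseparable datasets in which every such certificate has $\Omega(F(k,d,\varepsilon))$ points (Theorem 2).

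The upper bound has two ingredients. We show that the classes in a connected obstruction lie within distance $O((1+k/q)D)$ of a flat of dimension at most $q$, for every $q\ge1$. We then prove a Carathéodory-type lemma for rank-one matrices, which is exact along the flat and dimension-free across it. The two parts cost about $kq$ and $k(1+k/q)^2/\varepsilon^2$ points, and balancing them gives the bound.

The lower bound uses a cycle of classes, each of which is held in place by many points. These points lie far apart, on a chain of small classes whose scores are forced to be almost equal.

**Related work** Linear programming formulations of multiclass separability are classical [4], and a basic dual solution gives an exact certificate with $(k-1)(d+1)+1$ points. Our margin is that of the associated power diagram, as studied by Borgwardt [5]. Applying the argument of [6], which rests on the approximate Carathéodory theorem [1], to each ordered pair of classes in a dual solution gives $O(k^2/\varepsilon^2)$ points. We know of no better earlier bound. The usual reduction to a single binary problem measures all score differences against one common norm, so it does not control the distance to each boundary. The Kirchberger theorems for several sets in [2] concern a weaker kind of separation, namely that the convex hulls have no point common to all of them.

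Goodman and Goodman [8] proved that a family of disks that no line splits is covered by one disk whose radius is the sum of their radii. Lemma 3 below is an analogue, up to constants, for neighborhoods of flats.

Our reduction of the support is related to linear-size sparsification, developed for spectral approximation in [3] and for $\ell_1$ in [14]. Versions that preserve linear equations appear in [7, 10]. Those results reweight fixed summands, while we also move the points and restore an exact identity. We borrow the scheme of geometrically shrinking phases from [13]. The use of steps orthogonal to a few constraints, together with frozen coordinates, comes from discrepancy walks [10, 11].

**Organization** Section 2 defines the problem and its certificates. Section 3 presents the algorithm and its checker. Section 4 proves the lower bound, and Section 5 lists the remaining questions.

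## 2 Problem and Notation

**Linear separability** A *dataset* consists of $k\ge2$ finite, possibly empty, classes $P_1,\dots,P_k\subseteq\mathbb R^d$, with $n$ labeled points in total. A *machine* is a tuple $f=(f_1,\dots,f_k)$ of affine functions. It *separates* a set $S$ of labeled points if $f_i(x)>f_j(x)$ whenever $x\in S$ has label $i$ and $j\ne i$. It separates $S$ *with margin* $\mu>0$ if, for all such $x,i,j$,
$$f_i(x')>f_j(x')\qquad\text{whenever }\|x'-x\|<\mu .$$
Let $D=\max_i\operatorname{diam}(P_i)$. As in [6], *normalized margin* $\varepsilon$ means margin $\varepsilon D$, where $D$ refers to the full dataset. We assume $D>0$, since one-point classes are separable unless two of them coincide.

Unmarked norms are Euclidean for vectors and Frobenius for matrices. We write $\mathbf 1_i$ for a standard basis vector.

**Linear programming duality** A *comparison* is a triple $e=(x_e,i,j)$ with $x_e\in P_i$ and $j\neq i$. Put $a_e=\mathbf 1_i-\mathbf 1_j\in\mathbb R^k$. After rescaling, separability is the feasibility of the linear system
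$$a_e^\top f(x_e)\ge1\qquad\text{for all comparisons }e. \tag{1}$$
By Farkas' lemma, (1) is infeasible exactly when some nonzero $z\ge0$ satisfies
$$\sum_e z_ea_e=0,\qquad \sum_e z_ea_ex_e^\top=0. \tag{2}$$
These equations are invariant under translation of the data. The $a_e$ lie in a space of dimension $k-1$, so a basic solution of (2) with $\sum_e z_e=1$ has at most $(k-1)(d+1)+1$ nonzero entries.

Our certificates are solutions of (2) for slightly displaced points.

**Lemma 1.** *Let $E$ be a nonempty set of comparisons. Suppose that weights $z_e>0$ and points $x'_e$ with $\|x'_e-x_e\|<\mu$ satisfy*
$$\sum_{e\in E} z_ea_e=0,\qquad \sum_{e\in E} z_ea_e(x'_e)^\top=0. \tag{3}$$
*Then no machine separates the labeled points $\{x_e: e\in E\}$ with margin $\mu$.*

*Proof.* For every machine, (3) gives $\sum_e z_ea_e^\top f(x'_e)=0$. Margin $\mu$ would make every term positive. □

**Problem definition** We study the following task.

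*Problem 1 (Approximate Certified Multiclass Classification).*
**Parameter:** $0<\varepsilon\le1$.
**Given:** a dataset with $k$ classes in $\mathbb R^d$.
**Return:** a separating machine or, if none exists, a subset of the labeled points that no machine separates with normalized margin $\varepsilon$.

Let $\kappa(k,d,\varepsilon)$ be the least $m$ such that every inseparable dataset has such a subset with at most $m$ points.

**A note on the computational model** Following [6], we assume that $D$ is known and charge unit cost for arithmetic. After the linear program is solved, we use only field operations and comparisons.

## 3 A Certifying Algorithm

Algorithm 1 starts from a solution of (2). It finds a flat close to the classes involved, and then removes comparisons one at a time, displacing the surviving points orthogonally to the flat.

> **Algorithm 1: Approximate Certified Multiclass Classification**
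>
> 1. If (1) has a solution $f$, return (`True`, $f$).
> 2. Compute a basic solution $z\ge0$ of (2) with $\sum_e z_e=1$.
> 3. Regard the support of $z$ as a multigraph on the classes. Keep one connected component that has an edge, and call its edge set $E$.
> 4. Choose a point $c_i$ in each class of that component. Translate the data so that one of these points is $0$.
> 5. Choose $\rho$ within a factor of two of $(k\varepsilon^2)^{1/3}$. Apply Lemma 3 to the points $c_i/(2D)$, obtaining a subspace $V$.
> 6. For $e\in E$, write $x_e=x_e^\perp+r_e$ with $x_e^\perp\in V^\perp$ and $r_e\in V$. Put $g_e=(a_e,\ a_e(x_e^\perp)^\top)$.
> 7. Apply Lemma 5 with $R=(6\rho+1)D$ and $\eta=\varepsilon D/2$, obtaining $E'$, $z'$ and $r'$.
> 8. Put $x'_e=x_e^\perp+r'_e$, undo the translation, and return (`False`, $E'$, $z'$, $x'$).

### 3.1 Finding a flat close to the obstruction

Row $i$ of (2) involves only comparisons incident to class $i$. Hence (2) remains true after Step 3.

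**Lemma 2.** *For every unit vector $v$, consecutive values among the numbers $v^\top c_i$ differ by at most $2D$.*

*Proof.* Otherwise, let $\beta$ be the midpoint of a larger gap and put $\ell(x)=v^\top x-\beta$. Then $\ell$ has a constant nonzero sign on each class of the component, and both signs occur. Put $f_i=\ell$ for the positive classes and $f_i=0$ for the others.

The term $a_e^\top f(x_e)$ is zero if $e$ joins classes of the same sign. Otherwise it equals $|\ell(x_e)|>0$. By connectivity the second case occurs, so $\sum_{e\in E}z_ea_e^\top f(x_e)>0$. This contradicts (2). □

Thus a distant point forces many other points to be distant in the same direction. The next lemma shows that this can happen in only a few independent directions.

**Lemma 3.** *Consider at most $k$ points $c_i\in\mathbb R^d$, one of which is $0$. Suppose that, for every unit vector $v$, consecutive values among the $v^\top c_i$ differ by at most $1$. For every $\rho>0$, one can compute in polynomial time a subspace $V$ of codimension at most $2k/\rho$ such that the orthogonal projection of each $c_i$ onto $V$ has norm at most $3\rho$.*

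*Proof.* Let $\Sigma=\sum_i c_ic_i^\top$. We first claim that
$$|v^\top c_i|^3\le 3\,\|v\|\;v^\top\Sigma v\qquad\text{for all } v \text{ and } i. \tag{4}$$
We may assume that $\|v\|=1$ and $v^\top c_i>0$. List the projected values in $[0,v^\top c_i]$ as $0=h_0<\dots<h_p$. The hypothesis gives $h_l^3-h_{l-1}^3\le3h_l^2$, and summing over $l$ proves (4).

Put $\lambda=9\rho^3$ and $\ell_i=c_i^\top(\Sigma+\lambda I)^{-1}c_i$; these are the ridge leverage scores of the points. For $v=(\Sigma+\lambda I)^{-1}c_i$ we have
$$v^\top c_i=\ell_i=v^\top\Sigma v+\lambda\|v\|^2 .$$
Thus (4) gives $\ell_i^3\le3\ell_i\sqrt{\ell_i/\lambda}$, that is, $\ell_i\le1/\rho$. Consequently
$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)=\sum_i\ell_i\le k/\rho .$$
An eigenvalue of $\Sigma$ exceeding $\lambda$ contributes more than $1/2$ to this trace, so there are at most $2k/\rho$ such eigenvalues.

Diagonalize the quadratic form $\Sigma-\lambda I$ by congruence, and let $V$ be spanned by the basis vectors with nonpositive diagonal entries. By Sylvester's law of inertia, its codimension is at most $2k/\rho$. For unit $v\in V$, inequality (4) gives $|v^\top c_i|^3\le3\lambda=(3\rho)^3$. □

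### 3.2 Computing the witness points

We begin with a single deletion. In the next lemma, $y_e$ stands for the displacement that point $e$ has already accumulated. The last inequality says that the new displacements do little to reinforce the old ones.

**Lemma 4.** *Let $A$ be a set of $m\ge20(N+k)$ indices. For $e\in A$, let $b_e\in\mathbb R^k$, $g_e\in\mathbb R^N$ and $r_e,y_e\in\mathbb R^d$, with $\|r_e\|\le R$ and $\|y_e\|\le\theta$. Let $\sigma\ge R\sqrt{k/m}$. In polynomial time one can find $o\in A$, numbers $\chi_e$ with $\chi_o=-1$ and $|\chi_e|\le1/2$ for $e\ne o$, and vectors $\delta_e$ for $e\neq o$, such that*
$$\sum_{e}\chi_eg_e=0,\qquad \sum_{e\ne o}(1+\chi_e)\,b_e(r_e+\delta_e)^\top=\sum_e b_er_e^\top, \tag{5}$$
$$\sum_{e\ne o}\|\delta_e\|^2\le64\sigma^2,\qquad \sum_{e\ne o}y_e^\top\delta_e\le10\,\theta\sigma. \tag{6}$$

*Proof.* Let $B,X,Y$ be the matrices with rows $b_e^\top,r_e^\top,y_e^\top$. Let $Q$ be the orthogonal projection of $\mathbb R^A$ onto the column space of $B$, so that $\operatorname{tr}Q\le k$. Define the linear map
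$$T\chi=-Q\operatorname{Diag}(\chi)X .$$
It satisfies $\sum_e\|T\mathbf 1_e\|^2=\sum_eQ_{ee}\|r_e\|^2\le m\sigma^2$. Let $\Pi$ be the orthogonal projection onto the subspace
$$\Big\{\chi\in\mathbb R^A:\ \sum_e\chi_eg_e=0,\ \ \langle Y,T\chi\rangle=0\Big\},$$
whose codimension is at most $N+1$. The four nonnegative quantities
$$1-\Pi_{ee},\qquad Q_{ee},\qquad\|T\Pi\mathbf 1_e\|^2,\qquad\|Y^\top(I-Q)\mathbf 1_e\|^2$$
have averages over $e$ bounded by $1/20$, $1/20$, $\sigma^2$ and $\theta^2$, respectively. Each exceeds four times its bound on fewer than $m/4$ indices. We can therefore choose $o$ with
$$\Pi_{oo}\ge\tfrac45,\qquad Q_{oo}\le\tfrac15,\qquad\|T\Pi\mathbf 1_o\|\le2\sigma,\qquad\|Y^\top(I-Q)\mathbf 1_o\|\le2\theta .$$

Set $\chi=-\Pi\mathbf 1_o/\Pi_{oo}$. Then $\sum_e\chi_eg_e=0$, $\chi_o=-1$, and $\sum_{e\ne o}\chi_e^2=1/\Pi_{oo}-1\le1/4$. The matrix $U=T\chi$ satisfies
$$\|U\|\le\tfrac52\sigma,\qquad\langle Y,U\rangle=0,\qquad B^\top U=-B^\top\operatorname{Diag}(\chi)X .$$

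Next we clear row $o$ of $U$. Call this row $u^\top$, and put
$$w=\frac{(I-Q)\mathbf 1_o}{1-Q_{oo}},\qquad U'=U-wu^\top .$$
We have $w_o=1$, $B^\top w=0$, $U^\top w=0$ and $\|w\|^2\le5/4$. Hence row $o$ of $U'$ vanishes and $B^\top U'=B^\top U$. Moreover,
$$\|U'\|^2=\|U\|^2+\|w\|^2\|u\|^2\le\left(\tfrac{15}4\sigma\right)^2,\qquad \langle Y,U'\rangle\le\|Y^\top w\|\,\|u\|\le\tfrac{25}4\theta\sigma .$$

For $e\ne o$, let $\delta_e^\top$ be row $e$ of $U'$ divided by $1+\chi_e$. The left side of the second equation in (5) is then $B^\top X+B^\top\operatorname{Diag}(\chi)X+B^\top U'=B^\top X$, as required. Also $(\sum_{e\neq o}\|\delta_e\|^2)^{1/2}\le\frac{15}2\sigma$. By Cauchy–Schwarz,
$$\sum_{e\ne o}y_e^\top\delta_e=\langle Y,U'\rangle-\sum_{e\ne o}\chi_e\,y_e^\top\delta_e\le\tfrac{25}4\theta\sigma+\theta\cdot\tfrac12\cdot\tfrac{15}2\sigma=10\,\theta\sigma .$$
All the projections can be computed by Gaussian elimination. □

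Repeated deletion gives the following Carathéodory-type statement, whose bound does not involve $d$.

**Lemma 5.** *Let $E$ be finite and nonempty. For $e\in E$, let $z_e>0$, $a_e\in\mathbb R^k$, $g_e\in\mathbb R^N$ and $r_e\in\mathbb R^d$, with $\|r_e\|\le R$ and*
$$\sum_ez_eg_e=0,\qquad\sum_ez_ea_er_e^\top=0. \tag{7}$$
*For $0<\eta\le R$, one can compute in polynomial time a nonempty set $E'\subseteq E$ of size $O(N+kR^2/\eta^2)$, together with weights $z'_e>0$ and vectors $r'_e$ that satisfy (7) on $E'$ and have $\|r'_e-r_e\|\le\eta$.*

*Proof.* Put $M=40(N+k)+(700R/\eta)^2k$. While the number $m$ of remaining indices exceeds $M$, we run a *phase* that deletes $\lceil m/4\rceil$ of them. Assume for now that all current vectors $r_e$ have norm at most $2R$.

During a phase, keep $m$ at its initial value and set $\sigma=2R\sqrt{2k/m}$ and $\theta=24\sigma$. Let $y_e$ be the displacement of $r_e$ since the phase began, and call a remaining index *active* if $\|y_e\|\le\theta$. To delete an index, apply Lemma 4 to the active indices, with the vectors $z_ea_e$ and $z_eg_e$ in the roles of $b_e$ and $g_e$, and with radius $2R$. Delete $o$, and update the other active indices by
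$$z_e\leftarrow(1+\chi_e)z_e,\qquad r_e\leftarrow r_e+\delta_e .$$
Their weights stay positive, and (5) preserves (7).

By (6), a deletion increases $\sum_e\|y_e\|^2$ by at most $20\theta\sigma+64\sigma^2\le\theta^2$. Before any deletion of the phase, fewer than $m/4$ deletions have taken place, and so fewer than $m/4$ remaining indices are inactive. More than $m/2\ge20(N+k)$ indices are therefore active, and Lemma 4 applies with our value of $\sigma$.

Inactive vectors do not move again during the phase. Each vector thus stays within $\theta+8\sigma=32\sigma$ of its position at the start of the phase. The sizes at the starts of phases exceed $M$, and each is at most $3/4$ of the preceding one. The total displacement of any vector is therefore at all times at most
$$\frac{64\sqrt2}{1-\sqrt3/2}\,R\sqrt{k/M}\le700R\sqrt{k/M}\le\eta .$$
Since $\eta\le R$, this also justifies the bound $2R$, by induction on the deletions. There are fewer than $|E|$ deletions, and the tests need only $\sigma^2$ and $\theta^2$, so no square roots are computed. □

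**Theorem 1.** *For $0<\varepsilon\le1$, Algorithm 1 solves Problem 1 in deterministic polynomial time. Its negative certificates have $O(F(k,d,\varepsilon))$ points.*

*Proof.* By Lemma 2, the points $c_i/(2D)$ satisfy the hypothesis of Lemma 3. Each $x_e$ is within $D$ of some $c_i$, so $\|r_e\|\le(6\rho+1)D=R$. The vectors $g_e$ lie in a space of dimension $N\le k(1+2k/\rho)$, and (2) implies (7).

The output of Lemma 5 satisfies (3), with $\|x'_e-x_e\|\le\varepsilon D/2$. It is therefore a valid certificate by Lemma 1. Its size is
$$O\!\left(k+\frac{k^2}{\rho}+\frac{k(1+\rho^2)}{\varepsilon^2}\right)=O\!\left(\frac k{\varepsilon^2}+\frac{k^{5/3}}{\varepsilon^{2/3}}\right).$$
Its size is also $O(kd)$, because the support never grows after Step 2. □

### 3.3 Accompanying checker

A positive answer is verified by evaluating all scores, in $O(nkd)$ time. For a negative answer, the checker tests that $E'$ is a nonempty set of comparisons from the input, that the weights are positive, that $\|x'_e-x_e\|<\varepsilon D$, and that (3) holds. Each $a_e$ has two nonzero entries, so this takes $O((k+|E'|)d)$ time. The soundness of the checker depends only on Lemma 1.

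## 4 A Matching Lower Bound

We now construct inseparable datasets in which every small subset can be separated by cutting off one class at a time. They lie in $\mathbb R^s\oplus\mathbb R^J$. The first summand has basis $e_1,\dots,e_s$. We call the other coordinates *auxiliary*, and write $|x|_{\rm aux}$ for the $\ell_1$ norm of the auxiliary part of $x$.

For $G\ge1$, call a dataset *$(m,G)$-peelable* if $1\le D\le2.9$, all its points satisfy $|x|_{\rm aux}\le5$, and the following holds. For every set $S$ of at most $m$ labeled points, the classes can be ordered so that each class except the last has an affine function $\psi$ with

- $\|\nabla\psi\|\le G$ and $|\nabla\psi|_{\rm aux}\le10$;
- $\psi\ge11/12$ on the points of $S$ in that class;
- $\psi\le3/4$ on the points of $S$ in later classes.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose that an inseparable $(m,G)$-peelable dataset has at most $k$ classes and $J\le2k$. Then $\kappa(k,d,\varepsilon)>m$ whenever $d\ge s+C_0\log k$ and $\varepsilon\le1/(39G)$.*

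*Proof.* In dimension at most $C_0\log k$ there are $2k$ unit vectors whose pairwise inner products have absolute value at most $10^{-4}$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Let $\Xi$ be the linear map that fixes $\mathbb R^s$ and sends the auxiliary basis to such vectors in the orthogonal complement of $\mathbb R^s$ in $\mathbb R^d$. Then
$$|(\Xi w)^\top(\Xi x)-w^\top x|\le10^{-4}\,|w|_{\rm aux}\,|x|_{\rm aux}. \tag{8}$$
The image dataset has $0<D\le3$. It is inseparable, because a separating machine could be composed with $\Xi$. If there are fewer than $k$ classes, add empty ones and put them first in the order, with $\psi=0$.

Take at most $m$ image points, choose a labeled preimage of each, and number the classes in the resulting order. If class $i<k$ has the function $\psi(x)=w^\top x+\beta$, put
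$$\ell_i(x)=(\Xi w)^\top x+\beta-\tfrac56 .$$
By (8), passing to the image changes values on data points by at most $0.005$, and $\|\Xi w\|\le1.005\,G$. Let $\mu=1/(13G)$. Since $1.005/13<1/12-0.005$, the function $\ell_i$ is positive on the closed $\mu$-balls around the selected points of class $i$. It is negative on those around the selected points of later classes.

We use the standard simulation of a decision list by decreasing weights. Set $f_i=\omega^i\ell_i$ for $i<k$, and $f_k=0$. For $i<j$, the function $\omega^{-i}(f_i-f_j)$ converges to $\ell_i$ uniformly on compact sets as $\omega\downarrow0$. For small $\omega>0$, this machine separates the selected points with margin $\mu\ge\varepsilon D$. □

### 4.1 A cycle of classes

Let $K\ge3$, and let $s\ge2$ be even. Take auxiliary basis vectors $h$, $u_1,\dots,u_K$ and $r_1,\dots,r_K$, with indices read modulo $K$. Given points $\tau_1,\dots,\tau_s$, called *tips*, with mean $\bar\tau$, define
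$$p_j=h+u_j,\qquad q_j=\bar\tau+r_j+u_{j-1}-u_j,\qquad x_{ij}=\tau_i+r_j .$$
These points satisfy the affine relation
$$p_j+q_j=p_{j-1}+\frac1s\sum_ix_{ij}.$$
We will place $p_j$ and $q_j$ in a class $B_j$. A separating machine then has $f_{B_j}(p_{j-1})<f_{B_{j-1}}(p_{j-1})$. Applying $f_{B_j}$ to the relation and summing around the cycle gives
$$\sum_jf_{B_j}(q_j)<\frac1s\sum_{i,j}f_{B_j}(x_{ij}). \tag{9}$$

In both of our constructions, the tips are orthogonal to $h$ and to all $u_j$ and $r_j$. Also, the projection of $\tau_i$ onto $\mathbb R^s$ is $Le_i$, for an integer $L\ge1$. For a set $I\subseteq\{1,\dots,s\}$ of size $s/2$, put
$$\varphi=\frac1L\Big(\sum_{i\notin I}e_i-\sum_{i\in I}e_i\Big).$$
Then $\|\varphi\|=\sqrt s/L$ and $\varphi^\top\bar\tau=0$. Define
$$\psi_j^{\rm first}(x)=(2\varphi+4r_j+u_j+2h)^\top x-2,\qquad \psi_j^{\rm next}(x)=(4u_{j-1}+u_j+2h)^\top x-2 .$$
Substitution gives the following values.

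| | $p_j,\ q_j$ | $p_l,\ q_l$ with $l\ne j$ | $x_{il}$ with $l\ne j$ | $x_{ij}$ |
|---|---|---|---|---|
| $\psi_j^{\rm first}$ | $1$ | $\le0$ | $\le0$ | $0$ if $i\in I$ |
| $\psi_j^{\rm next}$ | $1$ | $\le0$ if $l\ne j-1$ | $-2$ | $-2$ |

Thus $B_j$ can be cut off if half of the points $x_{1j},\dots,x_{sj}$ are absent, or if $B_{j-1}$ has already been cut off.

**Lemma 7.** *Take $L=1$ and $\tau_i=e_i$. The classes $B_j=\{p_j,q_j\}$, together with one class $A$ consisting of all the $x_{ij}$, form an inseparable $(Ks/2,\,5\sqrt s)$-peelable dataset.*

*Proof.* Suppose a machine separates the data. Subtracting $f_A$ from all scores, assume $f_A=0$. The left side of (9) is then positive and the right side is negative, a contradiction.

If $|S|\le Ks/2$, there is a $j$ for which $S$ contains at most $s/2$ of the points $x_{ij}$. Choose $I$ to contain their indices $i$. Order the classes as $B_j,B_{j+1},\dots,B_{j+K-1},A$. Use $\psi_j^{\rm first}$ for $B_j$ and $\psi_l^{\rm next}$ for every other $B_l$. The table gives the required values.

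The squared gradient norms are at most $4s+21\le25s$, and the auxiliary norms are at most $7$ for gradients and $3$ for points. Finally, $\sqrt7\le D\le\sqrt8$. □

### 4.2 Moving the tips apart

Increasing $L$ shortens $\varphi$ and so increases the margin on small subsets. It also increases the diameter of $A$. We avoid this loss by replacing $A$ with a chain of classes of bounded diameter.

**Lemma 8.** *Let $K\ge40$ and $1\le L\le K$ be integers, and let $s\ge2L^2$ be even. There is an inseparable $(Ks/2,\,5\sqrt s/L)$-peelable dataset with $2K+2sL-2$ classes and $J=3K+2sL+1$.*

*Proof.* Put $T=K+2sL$. Define a walk $\pi_1,\dots,\pi_T$ in $\mathbb R^s$ with $\pi_t=0$ for $t\le K$. After time $K$, for $i=1,\dots,s$ in turn, the walk goes straight from $0$ to $Le_i$ and back, in unit steps. It reaches $Le_i$ at time $t_i=K+(2i-1)L$. With new auxiliary basis vectors $v_1,\dots,v_T$, put
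$$c_t=\pi_t+v_t\quad(1\le t\le T),\qquad c'_t=\frac{c_{t-2}+2c_{t-1}}3\quad(3\le t\le T).$$
Define $p_j$, $q_j$ and $x_{ij}$ from the tips $\tau_i=c_{t_i}$.

The classes are $B_1,\dots,B_K$ and $A_3,\dots,A_T$, with the following *core points*:

- $B_j$ contains $p_j$ and $q_j$, and also $c_j$ if $j\in\{1,2\}$.
- $A_t$ contains $c_t$ and $c'_t$, and also $x_{i1},\dots,x_{iK}$ if $t=t_i$.

Along with each core point $x$, its class contains the *satellites* $x\pm b/48$, for every basis vector $b$ of the whole space. We also write $A_1=B_1$ and $A_2=B_2$, so that $c_t\in A_t$ for all $t$.

*Diameters.* We have $\|\bar\tau\|^2=(L^2+1)/s\le1$. The largest squared distance between core points of $B_j$ is $\|p_j-q_j\|^2=7+\|\bar\tau\|^2\le8$. In $A_t$ with $t\geq 3$, squared distances between core points are at most $16/9+14/9+1<8$. The three terms come from the walk, the $v$-coordinates and the $r$-coordinates. Hence $1\le D\le\sqrt8+1/24<2.9$. Core points have auxiliary norm at most $4$ and $\ell_1$ norm at most $L+4$.

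*Inseparability.* Suppose that $f$ separates the data, normalized so that $f_{A_T}=0$. For an affine function $g$, let $\|g\|_*$ be its largest absolute value on a core point.

Let $x$ be a core point of a class $X$, and let $g=f_X-f_Y$ for another class $Y$. Since $g$ is positive on the satellites of $x$, each entry of $\nabla g$ has absolute value less than $48g(x)$. Core points are within $\ell_1$ distance $10L$ of one another. With $\Gamma=500K$, we obtain
$$\|f_X-f_Y\|_*\le\Gamma\,(f_X-f_Y)(x). \tag{10}$$

Put $\delta_t=(f_{A_t}-f_{A_{t+1}})(c_t)>0$ for $t<T$. For $t\le T-2$, let $g=f_{A_{t+1}}-f_{A_{t+2}}$. Since $c'_{t+2}\in A_{t+2}$ and $c_t\in A_t$,
$$g(c_t)+2\delta_{t+1}=3g(c'_{t+2})<0,\qquad \delta_t+g(c_t)=(f_{A_t}-f_{A_{t+2}})(c_t)>0 .$$
Therefore $\delta_{t+1}<\delta_t/2$.

Let $\Delta=\sum_jf_{B_j}(q_j)$, a sum of positive terms. Applying (10) at $q_1$ and $q_2$, with $Y=A_T$, gives
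$$\delta_1\le\|f_{B_1}\|_*+\|f_{B_2}\|_*\le\Gamma\Delta .$$
Since $t_i>K$, telescoping from $t_i$ to $T$ and applying (10) at the points $c_t$ gives
$$\|f_{A_{t_i}}\|_*\le\Gamma\sum_{K<t<T}\delta_t\le\Gamma^2\,2^{1-K}\Delta .$$
Finally, $f_{B_j}(x_{ij})<f_{A_{t_i}}(x_{ij})$, so (9) yields $\Delta<K\Gamma^22^{1-K}\Delta$. But $K\Gamma^22^{1-K}=500000\,K^3/2^K<1$ for $K\ge40$. This is a contradiction.

*Peelability.* Let $|S|\le Ks/2$. Replace each satellite in $S$ by its core point, and choose $j$ and $I$ as in Lemma 7. Order the classes as
$$B_j,B_{j+1},\dots,B_{j+K-1},A_3,\dots,A_T .$$

For each $B_l$, use the same function as in Lemma 7, adding $3v_l^\top x$ when $l\in\{1,2\}$. This addition leaves the table unchanged and gives the value $1$ at $c_l$. At every $c_t$ outside $B_l$ the value is at most $0$, since $|\varphi^\top\pi_t|\le1$. Hence the value at every $c'_t$ is at most $2/3$.

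For $A_t$ with $t\ge3$, use $\psi(x)=(v_t+3v_{t-2})^\top x$. It equals $1$ on all core points of $A_t$. On the core points of later classes it vanishes, except for the values $2/3$ at $c'_{t+1}$ and $1/3$ at $c'_{t+2}$.

Each function is thus $1$ on the core points of its own class, and at most $2/3$ on the selected core points of later classes. All gradient entries have absolute value at most $4$, so passing to a satellite changes a value by at most $1/12$. This gives the thresholds $11/12$ and $3/4$. The gradients have auxiliary norm at most $10$ and squared Euclidean norm at most $4s/L^2+30\le25s/L^2$. □

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge2$, $0<\varepsilon\le10^{-3}$ and $d\ge C\log k$,*
$$\kappa(k,d,\varepsilon)=\Theta\!\left(\min\left\{kd,\ \frac k{\varepsilon^2}+\frac{k^{5/3}}{\varepsilon^{2/3}}\right\}\right),$$
*where the implied constants are absolute.*

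*Proof.* The upper bound is Theorem 1. Choose $C$ so that $d/2\ge\max\{2,C_0\log k\}$.

First let $s$ be the largest even integer not exceeding $\min\{d/2,(200\varepsilon)^{-2}\}$. For $k\ge4$, use Lemma 7 with $K=k-1$. For $k\le3$, use the two inseparable classes $\{\frac1s\sum_ie_i\}$ and $\{e_1,\dots,e_s\}$. They are $(s/2,5\sqrt s)$-peelable by means of $\psi(x)=1+\varphi^\top x$, with $L=1$. In both cases, Lemma 6 gives
$$\kappa(k,d,\varepsilon)=\Omega\big(k\min\{d,\varepsilon^{-2}\}\big). \tag{11}$$

It remains to prove that $\kappa=\Omega(kZ)$ for $Z=\min\{d,(k/\varepsilon)^{2/3}\}$. If $Z\le\varepsilon^{-2}$, this follows from (11). Otherwise $Z>10^6$ and $k\ge\varepsilon Z^{3/2}>10^6$. Let $s$ be the largest even integer not exceeding $Z/400$, and set
$$L=\lceil200\,\varepsilon\sqrt s\,\rceil,\qquad K=\lfloor k/4\rfloor .$$
Since $s\ge Z/800$, we have $200\varepsilon\sqrt s>1$, and so $L\le400\varepsilon\sqrt s$. It follows that
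$$2L^2\le s,\qquad sL\le400\,\varepsilon\,(Z/400)^{3/2}\le k/20 .$$
Lemma 8 therefore applies, and its dataset has at most $k$ classes and $J\le2k$. We also have $s\le d/2$ and $\varepsilon\le L/(200\sqrt s)$. By Lemma 6, $\kappa(k,d,\varepsilon)>Ks/2=\Omega(kZ)$. □

The superlinear term disappears if the margin is measured against the extent of all the data.

**Corollary 1.** *Normalize the margin by $\operatorname{diam}(P_1\cup\dots\cup P_k)$ instead of $D$. In the parameter range of Theorem 2, the optimal certificate size is then $\Theta(k\min\{d,\varepsilon^{-2}\})$, and it is attained in deterministic polynomial time.*

*Proof.* Let $R$ be the diameter of the union, and translate one data point to $0$. Apply Lemma 5 to a basic solution of (2), with $g_e=a_e$, $r_e=x_e$ and $\eta=\varepsilon R/2$. Lemma 1 gives the upper bound.

The datasets used for (11) lie in the ball of radius $2$, so by (8) their images have total diameter at most $5$. The proof of Lemma 6 separates their small subsets with margin $1/(65\sqrt s)$. For the lower bound, take $s$ to be the largest even integer not exceeding $\min\{d/2,(325\varepsilon)^{-2}\}$. □

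## 5 Conclusions

We have determined, up to absolute constants, the size of dimension-free Kirchberger certificates for any number of classes. Each class costs $\Theta(1/\varepsilon^2)$ points on average while $k\le1/\varepsilon^2$, and $\Theta((k/\varepsilon)^{2/3})$ points beyond that threshold. Certificates of this size can be found deterministically and verified by checking a linear identity and a list of distances.

Our lower bound requires $d\ge C\log k$, and we do not determine $\kappa$ in smaller dimensions. The running time is stated for unit-cost arithmetic; a bound on bit complexity would require controlling the precision of the repeated projections in Lemma 5.
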